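# Payments Can Forget Every User but Not Every Pair in Correlated Gaussian Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact unlearning removes a user's model from a federated learning platform, but the record of what the user was paid survives. Payments must depend on the uploaded models to induce hidden training effort, so this record may reveal what the platform promised to forget. We ask whether the payments can forget too. We study scalar Gaussian secrets with a known covariance, nonnegative payments, and users whose only hidden action is their effort. For any interior effort profile, we show that i) the payment ledger can be independent of each single secret if and only if every secret is correlated with another one, provided that utilities are unbounded or costs are small, and ii) it can never be independent of every pair of secrets. For risk-neutral users, we determine the exact price of forgetting at every leakage budget as the value of a convex program. For single users and zero leakage it has a closed form, and forgetting is free exactly when a polygon inequality holds. For risk-averse users on well-conditioned networks of bounded degree, we construct contracts that forget every single user with prizes that do not grow with the network.

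## CCS Concepts

• **Security and privacy → Economics of security and privacy.**

## Keywords

Machine Unlearning, Contract Design, Perfect Privacy

# 1 Introduction

## 1.1 Background

The right to be forgotten changes the contract between a platform and the users who train its model. The study *Unlearning Incentivizes Learning under Privacy Risk* [1] formulates this contract as a moral hazard problem. A user's hidden effort determines how informative its uploaded model is about its secret, and leakage is measured by conditional mutual information. A user who requests exact unlearning has its leakage $R$ set to zero and receives a compensation $\hat t(R)$.

This compensation is computed from the very information that is being erased. That is how it rewards effort. Yet payment records are kept for accounting, shown to auditors, and sometimes published on a blockchain. Unlearning algorithms do not touch them. For leakage to be zero after unlearning, the payment ledger must have zero leakage as well.

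## 1.2 Challenges

A flat payment leaks nothing and induces no effort. Any other payment is a signal about the uploads. Moreover, secrets are correlated, so one user's payment can expose another user. The platform therefore has to design the joint distribution of all payments, which gives our first question:

QUESTION 1. *What is the least cost of inducing effort when the ledger must meet a leakage budget?*

Exact forgetting imposes infinitely many equality constraints on the contract, and each user has a continuum of deviations. Users may also ask to be forgotten together, for example as a household. It is unclear whether any contract is feasible:

QUESTION 2. *Which groups of users can a ledger forget exactly while still rewarding effort?*

Finally, hiding information calls for random payments, which risk-averse users dislike:

QUESTION 3. *Do the answers persist under risk aversion, including bounded utility?*

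## 1.3 Main Work and Contributions

We answer these questions in the Gaussian example of [1], with a known covariance and correlated users.

- **The price of forgetting.** For risk-neutral users, forgetting multiplies the infimal payment to user $i$ by exactly $1/\theta_i$, where $\theta_i$ is the value of a convex program over one covariance matrix (Theorem 1). This covers every budget when the ledger is examined without the uploads, and every positive budget when linear statistics of the uploads are also retained.
- **Single users versus pairs.** We characterize which families of groups the ledger can forget exactly (Theorem 2). Forgetting every single user has a closed-form price, which is finite exactly when no secret is independent of the rest. Forgetting every pair is impossible, and its price at budget $\varepsilon$ is $\Theta(\varepsilon^{-1/2})$. Exact forgetting of one user also fails if the other uploads are kept alongside the ledger (Proposition 1).
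- **Risk aversion.** With bounded utility, we give an explicit lower bound on the average leakage about some pair (Theorem 3). On well-conditioned sparse networks, we forget every single user with prizes bounded independently of the number of users (Theorem 4).

# 2 Related Work

Economic studies of unlearning design contracts and prices for participation and data retention [1, 2, 3]. They treat payments as money and not as stored information. Work on deletion has stressed that all retained state matters [4] and that correlated records must be redacted too [5], but without hidden effort.

Cai, Daskalakis and Papadimitriou [6] induce data sources to reduce their noise by comparing each report with a prediction formed from the others. Their payments face no privacy constraint. That payments leak is recognized in private peer prediction [7, 8], which makes them differentially private while eliciting truthful reports, and in reward systems for federated learning [9].

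The closest notion of privacy is the *perfect sample privacy* of Rassouli, Rosas and Gündüz [10], extended to families of subsets in [11]. They observe that a signal can be independent of every sample and still be informative, and they optimize such signals by linear programming over finite alphabets. Strack and Yang [12] characterize the signals that are independent of a protected characteristic. Rassouli and Gündüz [13] show that perfect privacy is infeasible for a correlated Gaussian pair when the secret is unobserved. The zero-budget case of our Proposition 1 is a conditional form of that fact.

Our problem differs in that the agents control the distribution of the signal's input, so the signal must deter every deviation. To our knowledge, the exact price and the separation between single users and pairs are new. We borrow likelihood-ratio analysis from moral hazard [14] and the description of signals by their posteriors from information design [15]. We also use the polygon condition from joint mixability [16] and switching components from tomography [17].

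# 3 Model and Preliminary

## 3.1 Federated Learning Setting

*3.1.1 Secrets and uploads.* There are $N\ge2$ users, and user $i$ has a secret $X_i\in\mathbb R$. As in [1], the platform owns a warm-start model $W_P$, and all distributions are conditional on it. After centering, $X\sim\mathcal N(0,\Sigma)$ with a known $\Sigma\succ0$. Write
$$\Lambda=\Sigma^{-1},\qquad \mathcal N_i=\{j:\Lambda_{ij}\ne0\}.$$
The members of $\mathcal N_i\setminus\{i\}$ are the *neighbors* of $i$. A user has no neighbor exactly when its secret is independent of all the others.

A user who exerts effort $e_i\in(0,1]$ uploads
$$W_i=X_i+\sqrt{s_i/e_i}\;\xi_i,\tag{1}$$
where $s_i>0$ and the $\xi_i$ are standard normal, independent of each other and of $X$. Then $\mathrm{MI}(X_i;W_i\mid W_P)=\frac12\log(1+e_i\Sigma_{ii}/s_i)$, which is the leakage in Example 1 of [1] with $\delta=1$. Effort $0$ means no upload and no payment. As in [1, 6], uploads cannot be falsified.

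We fix a target profile $e^*\in(0,1)^N$. Expectations and leakage refer to $e^*$ unless stated otherwise.

*3.1.2 Standardized coordinates.* Let $\Omega=\Sigma+\operatorname{diag}(s_j/e_j^*)$ and $G=\Omega^{-1/2}W$. Write $\gamma_C=\mathcal N(0,C)$, so that $G$ has law $\gamma=\gamma_I$. With $\mathbf 1_j$ the $j$-th coordinate vector, define
$$v_i=\frac1{(\Omega^{-1})_{ii}},\qquad z_i=\sqrt{v_i}\,\Omega^{-1/2}\mathbf 1_i,\qquad m_j=\Omega^{-1/2}\Sigma\mathbf 1_j .$$
Here $v_i=\operatorname{Var}(W_i\mid W_{-i})$, and $z_i$ is a unit vector. The variable
$$Z_i=\langle z_i,G\rangle=(W_i-\mathbb E[W_i\mid W_{-i}])/\sqrt{v_i}$$
is the standardized surprise in user $i$'s upload. Also, $X_j=\langle m_j,G\rangle+\Xi_j$, where $\Xi$ is a centered nondegenerate Gaussian vector independent of $G$. The $m_j$ form a basis, and
$$z_i=\sqrt{v_i}\sum_j\Lambda_{ij}m_j.\tag{2}$$

## 3.2 Principal-Agent Model

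*3.2.1 Contracts.* A contract is a randomized map from $W$ to a *ledger* $T\in[0,\infty)^N$ of payments. In [1], payments depend on a verifiable leakage score that is taken as a primitive. We allow any score computed from the uploads. Payments are settled before unlearning requests arrive, so the ledger must protect everyone who might ask.

*3.2.2 Users.* User $i$ obtains $u_i(T_i)-c_i(e_i)$, the utility that [1] assigns to a user who unlearns. The function $u_i$ is continuous and strictly increasing with $u_i(0)=0$. The cost $c_i$ is convex, finite on $[0,1)$, zero at $0$, and differentiable at $e_i^*$ with $c_i'(e_i^*)>0$.

A contract *implements* $e^*$ if expected utilities at $e^*$ are finite and $e^*$ is a Nash equilibrium. Since effort $0$ is available, this includes individual rationality.

## 3.3 Contract Design Problem

A *policy* is a finite list of pairs $(A,V)$. Here $A$ is a protected group of users, and $V$ is a linear function of $W$ that remains visible after $A$ unlearns, such as a retrained global model. The policy is *ledger-only* if every $V$ is trivial. This is the conditioning used in [1]. It describes an auditor, or a platform that no longer holds the uploads.

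Let $q(\cdot\mid V)$ be the conditional density of $X_A$ given $V$. Any law $\nu$ of $G$ induces a law of $(X_A,V)$, with $\Xi$ drawn independently. Its leakage is
$$\ell_{A,V}(\nu)=\mathrm{KL}\big(\nu_{X_A,V}\,\big\|\,\nu_V\otimes q\big).$$
If $\nu_t$ is the posterior law of $G$ given $T=t$, then $\mathbb E[\ell_{A,V}(\nu_T)]=\mathrm{MI}(X_A;T\mid V,W_P)$.

DEFINITION 1. *A contract is $\varepsilon$-forgetful if $\ell_{A,V}(\nu_T)\le\varepsilon$ almost surely for every $(A,V)$ in the policy.*

For $\varepsilon=0$, this says that $T$ is independent of $X_A$ given $V$. For $\varepsilon>0$, we bound the realized leakage because a rarely awarded prize can have small average leakage and still expose its winner. Theorem 3 treats average leakage.

The platform seeks the cheapest $\varepsilon$-forgetful contract that implements $e^*$.

# 4 Optimal Contract Design and Analysis

We first solve the problem for general policies, then specialize to exact forgetting, and finally consider risk aversion.

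## 4.1 The Price of Forgetting

DEFINITION 2. *The incentive power and the baseline rent of user $i$ are*
$$\theta_i(\varepsilon)=\sup\big\{1-z_i^\top Cz_i:\ C\succeq0,\ \ell_{A,V}(\gamma_C)\le\varepsilon\text{ for all }(A,V)\big\},\tag{3}$$
$$B_i=2v_i(e_i^*)^2c_i'(e_i^*)/s_i.$$

We have $\theta_i\in[0,1]$, and Lemma 2 in Appendix A shows that (3) is a convex program.

**Theorem 1.** *Fix a policy and a budget $\varepsilon\ge0$.*

*(i) Every $\varepsilon$-forgetful contract that implements $e^*$ satisfies $\theta_i(\varepsilon)\,\mathbb E[u_i(T_i)]\ge B_i$ for all $i$. In particular, none exists if some $\theta_i(\varepsilon)=0$.*

*(ii) Suppose that all $\theta_i(\varepsilon)>0$, and that either $\varepsilon>0$ or the policy is ledger-only. Let $\eta>0$. If the $u_i$ are unbounded, some $\varepsilon$-forgetful contract with $N+1$ ledger values implements $e^*$ with*
$$\mathbb E[u_i(T_i)]\le(1+\eta)\,B_i/\theta_i(\varepsilon)\qquad\text{for all }i.$$
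*For general $u_i$, the same holds once all costs are multiplied by a sufficiently small constant, depending on $\eta$.*

The proof is in Appendix B.1. For risk-neutral users, $u_i(t)=t$, the infimal total payment is thus $\sum_iB_i/\theta_i(\varepsilon)$. The empty policy has $\theta_i=1$, so $1/\theta_i(\varepsilon)$ is exactly the *price of forgetting*. The platform can maximize its surplus by subtracting this total from its revenue and optimizing over $e^*$.

The matrix $C$ in (3) describes what an observer believes about the uploads on learning that user $i$ was paid. Effort is rewarded if the surprise $Z_i$ then looks unusually small. Privacy holds if the protected secrets look as they did before.

## 4.2 Exact Forgetting

**Theorem 2.** *Consider a ledger-only policy.*

*(i) $\theta_i(0)>0$ if and only if there are $j,k\in\mathcal N_i$, possibly equal, such that no protected group contains both. Otherwise $\theta_i(\varepsilon)=\Theta(\sqrt\varepsilon)$ as $\varepsilon\to0$.*

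*(ii) If the protected groups are the $N$ single users, then*
$$\theta_i(0)=1-\Big[\Big(2\max_ja_{ij}-\sum_ja_{ij}\Big)_+\Big]^2,\qquad a_{ij}=\sqrt{v_i}\,|\Lambda_{ij}|\,|m_j|.\tag{4}$$

The proof is in Appendix B.2. Together with Theorem 1, it gives the separation in the title.

**Corollary 1.** *With unbounded utilities or sufficiently small costs, $e^*$ can be implemented by a ledger independent of each $X_j$ if and only if every user has a neighbor. For no utilities and costs can it be implemented by a ledger independent of each pair $(X_j,X_k)$.*

The reason is that effort changes a variance, so the evidence of effort is quadratic. The cross terms $X_jX_k$ can carry this evidence while each secret keeps its prior distribution. Protecting every pair removes those terms too.

By (4), forgetting single users adds nothing to the infimal payment to a risk-neutral user $i$ exactly when $a_{i1},\dots,a_{iN}$ are the side lengths of a possibly degenerate polygon.

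**Observation 1.** *A disposable validation sample can restore group forgetting.* Add a nonstrategic, unpaid index $0$ whose secret is unprotected and whose upload is erased after settlement. Our proofs treat incentives one user at a time, so they still apply. If every user is a neighbor of $0$, Theorem 2(i) with $j=k=0$ gives $\theta_i(0)>0$, even when all real users form one protected group.

Retained models work in the opposite direction. Let $b_i=\operatorname{Var}(X_i\mid W_{-i})$. Let $\kappa(\varepsilon)\in[0,1)$ solve $-\kappa-\log(1-\kappa)=2\varepsilon$, so that $\kappa(\varepsilon)\sim2\sqrt\varepsilon$ as $\varepsilon\to0$.

**Proposition 1.** *Suppose that the policy contains $(\{i\},V)$, where $V$ is a linear function of $W_{-i}$ that determines $\mathbb E[X_i\mid W_{-i}]$. Then*
$$\theta_i(\varepsilon)\le\min\{1,\ \kappa(\varepsilon)v_i/b_i\},$$
*with equality if this is the only pair in the policy.*

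The proof is in Appendix B.3. A platform that keeps the ledger and all other uploads therefore cannot both motivate a user and forget it exactly. When users are exchangeable, keeping only the average of the other uploads already has this effect.

## 4.3 Risk-Averse Users

The next result applies to the utility $u(t)=1-e^{-rt}$ used in [1], and it measures leakage by mutual information as [1] does.

**Theorem 3.** *If $u_i\le1$, every contract that implements $e^*$ satisfies*
$$\max_{j,k\in\mathcal N_i}\mathrm{MI}(X_j,X_k;T\mid W_P)\ \ge\ \frac{B_i^2}{2v_i^2\big(\sum_j|\Lambda_{ij}|\sqrt{\Sigma_{jj}}\big)^4}.$$

The contracts of Theorem 1 pay one rare, large prize, which suits risk-averse users poorly. On sparse networks, the size of the prize need not depend on $N$.

**Theorem 4.** *Fix $\Delta,\beta\ge1$. Suppose that*

- *every user has at most $\Delta$ neighbors, including some $k$ with $|\Lambda_{ik}|\ge1/\beta$;*
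- *the eigenvalues of $\Sigma$, the $s_i$ and the $e_i^*$ lie in $[1/\beta,\beta]$.*

*There is a constant $Q=Q(\Delta,\beta)$ with the following property. If $Qc_i'(e_i^*)<\sup u_i$ for all $i$, then some contract implements $e^*$, has a ledger independent of each $X_j$, and never pays user $i$ more than $u_i^{-1}(Qc_i'(e_i^*))$.*

The proofs are in Appendices B.4 and B.5.

# 5 Numerical Illustration

Let the secrets have unit variances and a common correlation $\rho\in(0,1)$, and let $s_i/e_i^*=1$. The matrix $\Sigma\Omega^{-1}\Sigma-\Omega^{-1}=\Sigma-I$ has zero diagonal. By symmetry, $v_i|m_j|^2=1$, so $a_{ij}=|\Lambda_{ij}|$. The off-diagonal entries of $\Lambda$ are negative, and its rows sum to $1/(1+(N-1)\rho)$. By (4), the price of forgetting every single user is
$$\frac1{1-(1+(N-1)\rho)^{-2}}.$$

**Table 1: Price of forgetting every single user exactly.**

| | $N=2$ | $N=3$ | $N=11$ | $N=101$ |
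|---|---|---|---|---|
| $\rho=0.1$ | 5.762 | 3.273 | 1.333 | 1.008 |
| $\rho=0.5$ | 1.800 | 1.333 | 1.029 | 1.0004 |

The surcharge falls as $N^{-2}$. In every cell of the table, forgetting every pair is impossible at any price.

# 6 Conclusion

In the Gaussian model, a ledger that rewards effort must remember something, but it need not remember any single user. Correlation makes this possible, and a convex program gives its exact cost for risk-neutral users. Protecting all pairs, or retaining the other users' models, rules out exact forgetting.

Our guarantees hold at the implemented equilibrium, which need not be unique, and they assume that uploads are not falsified. Under risk aversion we do not determine the least monetary cost. For general retained models at budget zero we prove only the lower bound. These cases and non-Gaussian secrets remain open.

# References

[1] Unlearning Incentivizes Learning under Privacy Risk. Manuscript for WWW 2025.

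[2] N. Ding, Z. Sun, E. Wei, R. Berry. Incentive mechanism design for federated learning and unlearning. MobiHoc, 2023.

[3] B. Han, D. Feng, Z. Fang, J. Wang, H. D. Schotten. The price of ignorance: Information-free quotation for data retention in machine unlearning. arXiv:2604.11511.

[4] S. Garg, S. Goldwasser, P. N. Vasudevan. Formalizing data deletion in the context of the right to be forgotten. EUROCRYPT, 2020.

[5] L. Massny, R. Bitar, F. Ye, S. El Rouayheb. The right to be forgotten under correlation: Privacy–utility tradeoffs. arXiv:2610.17088.

[6] Y. Cai, C. Daskalakis, C. Papadimitriou. Optimum statistical estimation with strategic data sources. COLT, 2015.

[7] A. Ghosh, K. Ligett, A. Roth, G. Schoenebeck. Buying private data without verification. EC, 2014.

[8] R. Cummings, S. Ioannidis, K. Ligett. Truthful linear regression. COLT, 2015.

[9] A. Sendros, N. Pavlidis, V. Perifanis, P. S. Efraimidis. Tokenized reward systems for federated learning: The privacy vs. fairness tradeoff. arXiv:2611.16065.

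[10] B. Rassouli, F. E. Rosas, D. Gündüz. Data disclosure under perfect sample privacy. arXiv:1904.01711.

[11] F. Rosas, P. Mediano, B. Rassouli, A. Barrett. An operational information decomposition via synergistic disclosure. arXiv:2001.10387.

[12] P. Strack, K. H. Yang. Privacy-preserving signals. *Econometrica* 92(6), 2024.

[13] B. Rassouli, D. Gündüz. On perfect privacy. arXiv:1712.08500.

[14] B. Holmström. Moral hazard and observability. *Bell Journal of Economics* 10(1), 1979.

[15] E. Kamenica, M. Gentzkow. Bayesian persuasion. *American Economic Review* 101(6), 2011.

[16] B. Wang, R. Wang. Joint mixability. *Mathematics of Operations Research* 41(3), 2016.

[17] R. J. Gardner. *Geometric Tomography*, 2nd ed. Cambridge University Press, 2006.

# A Analysis Details

In this appendix we fix a user $i$ and drop its index from $z,Z,v,s,c,u,B$ and its effort.

## A.1 Deviations

If the user alone deviates to $e\in(0,1]$, only the entry $\Omega_{ii}$ of the covariance of $W$ changes. Hence $G$ has law
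$$\gamma^y=\mathcal N(0,I+yzz^\top),\qquad y=y(e)=\frac sv\Big(\frac1e-\frac1{e^*}\Big).$$
Since $v>s/e^*$, we have $y(e)\ge y_0:=s/v-1\in(-1,0)$. The likelihood ratio is
$$L_y=\frac{d\gamma^y}{d\gamma}=(1+y)^{-1/2}\exp\Big(\frac{yZ^2}{2(1+y)}\Big).\tag{5}$$

LEMMA 1. *Every contract that implements $e^*$ satisfies $\mathbb E[u(T_i)(1-Z^2)]=B$.*

*Proof.* The expected utility of pay at effort $e$ is $U(e)=\mathbb E[u(T_i)L_{y(e)}]$. Incentive compatibility makes it finite for $e<e^*$, so $\mathbb E[u(T_i)\exp(aZ^2)]<\infty$ for some $a>0$. We may therefore differentiate under the expectation at $e^*$. At $y=0$ we have $\partial_yL_y=(Z^2-1)/2$, and $y'(e^*)=-s/(v(e^*)^2)$. The condition $U'(e^*)=c'(e^*)$ gives the claim. ∎

## A.2 Gaussian Posteriors Leak Least

LEMMA 2. *If $\nu$ has a finite second-moment matrix $C=\mathbb E_\nu[GG^\top]$, then $\ell_{A,V}(\nu)\ge\ell_{A,V}(\gamma_C)$. Moreover, $C\mapsto\ell_{A,V}(\gamma_C)$ is convex.*

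*Proof.* This is the usual maximum-entropy argument. Let $q_C$ be the conditional density of $X_A$ given $V$ under $\gamma_C$. It is Gaussian with mean linear in $V$, and it is nondegenerate because $\Xi$ is. Then
$$\ell_{A,V}(\nu)=\mathrm{KL}(\nu_{X_A,V}\,\|\,\nu_V\otimes q_C)+\mathbb E_\nu\log(q_C/q).$$
The first term is nonnegative. The function $\log(q_C/q)$ is a constant plus a quadratic form in $(X_A,V)$. Its mean is therefore the same under $\nu$ and $\gamma_C$, and it equals $\ell_{A,V}(\gamma_C)$.

Joint convexity of KL makes $\ell_{A,V}$ convex in $\nu$. Applying the first claim to a mixture of two Gaussians gives convexity in $C$. ∎

The chain rule and data processing also give
$$\ell_{A,V}(\nu)\le\mathrm{KL}(\nu\,\|\,\gamma).\tag{6}$$

## A.3 Realizing a Gaussian Posterior

To produce the posterior $\gamma_C$, the platform would award a prize with probability proportional to $d\gamma_C/d\gamma$. This ratio may be unbounded, and truncating it can destroy exact independence. The next lemma repairs both defects without rewarding very noisy uploads.

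LEMMA 3. *In $\mathbb R^d$, let $z$ be a unit vector, let $C\succ0$, and suppose $\vartheta=1-z^\top Cz>0$. Let $E_1,\dots,E_n$, $n\ge1$, be subspaces such that $x^\top Cx=|x|^2$ for all $x\in E_k$ and all $k$. Put $\varphi=d\gamma_C/d\gamma$ and fix $y_0\in(-1,0)$. For large $K$ there are bounded probability densities $\varphi_K$ with respect to $\gamma$ such that:*

*(a) $\varphi_K\gamma$ and $\gamma$ have the same orthogonal projection onto each $E_k$;*

*(b) $\varphi_K\le\varphi+3$, and $\varphi_K\to\varphi$ pointwise;*

*(c) $\sup_{y\ge y_0}\int|\varphi_K-\varphi|\,d\gamma^y\to0$.*

*The rate in (c) and a bound on each $\|\varphi_K\|_\infty$ depend only on $d,n,y_0$ and upper bounds on $\|C\|,\|C^{-1}\|,1/\vartheta$.*

*Proof.* **Step 1: Change the covariance inside a ball.** Let $Y\sim\gamma$. Consider the vector that equals $C^{1/2}Y$ if $|Y|\le K$ and $Y$ otherwise. Its density with respect to $\gamma$ is
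$$\psi_K(g)=\varphi(g)\,\mathbb 1\{|C^{-1/2}g|\le K\}+\mathbb 1\{|g|>K\}.$$
This is at most $1+(\det C)^{-1/2}\exp(\|C\|K^2/2)$.

For $x\in E_k$ we have $|C^{1/2}x|=|x|$. By rotation invariance, $(\langle x,C^{1/2}Y\rangle,|Y|)$ and $(\langle x,Y\rangle,|Y|)$ have the same law. Hence $\psi_K$ satisfies (a).

**Step 2: Remove a tube around the direction of deviation.** A user who exerts almost no effort sends $G$ far along $\pm z$, where $\psi_K=1$. To remove this reward, write $g_\perp=g-\langle z,g\rangle z$ and, for $K>1$, let
$$D^\pm=\{g:\ |g|>K,\ |g_\perp|\le\sqrt K,\ \pm\langle z,g\rangle>0\},\qquad D=D^+\cup D^-.$$

Write $z=p_k+w_k$ with $p_k\in E_k$ and $w_k\perp E_k$. Since $p_k^\top(I-C)p_k=0$,
$$\vartheta=(z+p_k)^\top(I-C)w_k\le2\|I-C\|\,|w_k|.$$
Thus $a=\min_k|w_k|^2$ is bounded below in terms of the stated parameters.

For $J\subseteq\{1,\dots,n\}$ let $w_J=\sum_{k\in J}w_k$. Define the signed measure
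$$\mu=\sum_{\pm}\sum_J(-1)^{|J|}\,\big(\gamma|_{D^\pm}\text{ translated by }\mp w_J\big).$$
Its projection onto $E_k$ vanishes, because for $k\notin J$ the terms $J$ and $J\cup\{k\}$ cancel there. The terms with $J=\emptyset$ sum to $\gamma|_D$.

Now let $J\ne\emptyset$ and $g\in D^\pm$. We have $\langle z,w_J\rangle\ge a$, $|w_J|\le n$ and $\pm\langle z,g\rangle\ge K-\sqrt K$. At the point $g\mp w_J$, the density of the translated measure with respect to $\gamma$ is therefore
$$\exp\big(\mp\langle g,w_J\rangle+|w_J|^2/2\big)\le\exp\big(-a(K-\sqrt K)+n\sqrt K+n^2/2\big).$$
Hence $d\mu/d\gamma=\mathbb 1_D+r_K$ with $\delta_K:=\|r_K\|_\infty\to0$. Set
$$\varphi_K=\frac{\psi_K-\mathbb 1_D-r_K+\delta_K}{1+\delta_K}.$$
This function is bounded, and it is nonnegative because $\psi_K\ge\mathbb 1_D$. It satisfies (a), and so has mass one, because $\mu$ has zero projections. Property (b) holds once $\delta_K\le1$.

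**Step 3: Bound the error under every deviation.** By construction,
$$|\varphi_K-\varphi|\le\varphi\,\mathbb 1\{|C^{-1/2}g|>K\}+\mathbb 1\{|g_\perp|>\sqrt K\}+\delta_K(2+\varphi).$$
We integrate each term against $\gamma^y$, for $y\ge y_0$.

By (5), $L_y\le(1+y_0)^{-1/2}\exp(Z^2/2)$. The first integral is thus at most
$$(1+y_0)^{-1/2}\,\mathbb E\big[\exp((1-\vartheta)Y_1^2/2)\,\mathbb 1\{|Y|>K\}\big],$$
which tends to zero because $\vartheta>0$. The second integral tends to zero and does not depend on $y$, since the law of $g_\perp$ does not.

For the third, $Z\sim\mathcal N(0,1-\vartheta)$ under $\gamma_C$, so
$$\int\varphi\,d\gamma^y=\int L_y\,d\gamma_C=(1+\vartheta y)^{-1/2}\le(1+y_0)^{-1/2}.\tag{7}$$
This proves (c), with bounds that involve only the stated parameters. ∎

## A.4 Global Incentive Compatibility

LEMMA 4. *Let $\vartheta=1-z^\top Cz>0$, and let bounded probability densities $\varphi_K$ satisfy (c) for $\varphi=d\gamma_C/d\gamma$. Put $f_K(e)=\int\varphi_K\,d\gamma^{y(e)}$ and $f_K(0)=0$. For large $K$, the number $\lambda_K=c'(e^*)/f_K'(e^*)$ is positive and $e^*$ maximizes $\lambda_Kf_K-c$ on $[0,1]$. Moreover, $\lambda_K/B\to1/\vartheta$.*

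*Both statements are uniform given the rate in (c) and positive lower bounds on $\vartheta$, $s/v$ and $e^*$.*

*Proof.* By (7) and (c), $f_K$ converges uniformly on $[0,1]$ to $f(e)=(1+\vartheta y(e))^{-1/2}$, where $f(0)=0$. We can write $f(e)=\sqrt{e/(a_0e+a_1)}$ with $a_0\in(0,1)$ and $a_1=\vartheta s/v$. So $f$ is continuous on $[0,1]$, with $f''<0$ for $e>0$. Also $f'(e^*)=\vartheta c'(e^*)/B$.

For $|y|\le1/2$, the first two $y$-derivatives of $L_y$ are bounded by a constant times $(1+Z^4)\exp(Z^2/6)$, hence by a constant times $L_1$. Applying (c) at $y=1$ shows that $f_K'\to f'$ and $f_K''\to f''$ uniformly on an interval around $e^*$. This gives the limit of $\lambda_K$.

For large $K$, the function $f_K$ is concave on that interval, so there it lies below its tangent at $e^*$. Outside the interval, $f$ lies below its own tangent by a fixed positive margin. Uniform convergence transfers this to $f_K$. Since $f_K(e^*)=1$, for every $e\in[0,1]$ we obtain
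$$\lambda_Kf_K(e)-c(e)\le\lambda_K+c'(e^*)(e-e^*)-c(e)\le\lambda_K-c(e^*),$$
where the last step uses convexity of $c$. The interval, the curvature and the margin are controlled by the stated lower bounds. ∎

# B Proofs

## B.1 Proof of Theorem 1

**Lower bound.** Let $C_T=\mathbb E[GG^\top\mid T]$. By Lemma 2, $C_T$ is almost surely feasible in (3). By Lemma 1 and $u_i(T_i)\ge0$,
$$B_i=\mathbb E\big[u_i(T_i)(1-z_i^\top C_Tz_i)\big]\le\theta_i(\varepsilon)\,\mathbb E[u_i(T_i)].$$

**Choosing posteriors.** For each $i$, choose a feasible $C_i$ with $1-z_i^\top C_iz_i>\theta_i(\varepsilon)/(1+\eta)$. Mix it slightly with $I$, keeping this inequality. By convexity, we may then assume that $C_i\succ0$ and, if $\varepsilon>0$, that all its leakage constraints are strict.

*Case 1: $\varepsilon=0$ and the policy is ledger-only.* Under $\gamma_C$, the covariance of $X_j$ and $X_k$ is $\Sigma_{jk}+m_j^\top(C-I)m_k$. Feasibility therefore means
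$$m_j^\top(C-I)m_k=0\quad\text{whenever some protected group contains both }j\text{ and }k.\tag{8}$$
Apply Lemma 3 to $C_i$ with the subspaces $\{0\}$ and $E_A=\operatorname{span}\{m_j:j\in A\}$. The law of $X_A$ depends only on the law of the projection of $G$ onto $E_A$. By (a), $\varphi_K\gamma$ has zero leakage.

*Case 2: $\varepsilon>0$.* Apply Lemma 3 to $C_i$ with the single subspace $\{0\}$. With $H(x)=x\log x$, the chain rule gives
$$\ell_{A,V}(\varphi_K\gamma)=\mathbb E\,H\big(\mathbb E[\varphi_K(G)\mid X_A,V]\big)-\mathbb E\,H\big(\mathbb E[\varphi_K(G)\mid V]\big).$$
By (b), both conditional expectations converge almost surely. The function $H(\varphi+3)$ is $\gamma$-integrable because $\mathrm{KL}(\gamma_{C_i}\|\gamma)<\infty$. Jensen's inequality then provides integrable bounds for both terms. By dominated convergence, the leakage tends to $\ell_{A,V}(\gamma_{C_i})<\varepsilon$.

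In both cases, Lemma 4 and a large $K$ give a bounded density $\varphi_i$ and a number $\lambda_i\le(1+\eta)B_i/\theta_i(\varepsilon)$, with $\varphi_i\gamma$ within every leakage budget.

**The contract.** Choose $\alpha>0$ with $\alpha\sum_i\|\varphi_i\|_\infty<1$. Given $G$, pay user $i$ alone the prize $u_i^{-1}(\lambda_i/\alpha)$ with probability $\alpha\varphi_i(G)$. With the remaining probability, pay nobody.

If user $i$ deviates to $e$, its expected utility of pay is $\lambda_if_K(e)$. By Lemma 4 the contract implements $e^*$, and $\mathbb E[u_i(T_i)]=\lambda_i$.

When user $i$ is paid, the posterior is $\varphi_i\gamma$. When nobody is paid, it is
$$\frac{1-\alpha\sum_i\varphi_i}{1-\alpha N}\,\gamma.$$
In Case 1, this measure has the same projection as $\gamma$ onto every $E_A$, so its leakage is zero. In Case 2, (6) bounds its leakage by $-\log(1-\alpha N)$, which is below $\varepsilon$ for small $\alpha$.

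Finally, scaling the costs scales the $\lambda_i$ and leaves $\alpha$ and the $\varphi_i$ unchanged. For small enough costs, the prizes therefore exist even when the $u_i$ are bounded. ∎

## B.2 Proof of Theorem 2

**(i)** By (2),
$$1-z_i^\top Cz_i=v_i\sum_{j,k\in\mathcal N_i}\Lambda_{ij}\Lambda_{ik}\;m_j^\top(I-C)m_k.\tag{9}$$
If all $j,k\in\mathcal N_i$ share a protected group, (8) makes this sum zero. So $\theta_i(0)=0$.

Suppose instead that some $j,k\in\mathcal N_i$ share no protected group. Since the $m_l$ form a basis, there is a symmetric matrix $F$ with $m_j^\top Fm_k=m_k^\top Fm_j=\Lambda_{ij}\Lambda_{ik}$ and with all other such products zero. For small $h>0$, the matrix $C=I-hF$ is positive definite, satisfies (8), and makes (9) positive.

It remains to find the rate when $\theta_i(0)=0$. The leakage of $\gamma_C$ about $A$ is $\frac12\sum_l(\mu_l-1-\log\mu_l)$, where the $\mu_l$ are the eigenvalues of the new covariance of $X_A$ relative to its prior covariance. A budget $\varepsilon\to0$ forces $\mu_l=1+O(\sqrt\varepsilon)$. Every term of (9) is then $O(\sqrt\varepsilon)$.

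Conversely, $C=I-\kappa(\varepsilon)z_iz_i^\top$ has $\mathrm{KL}(\gamma_C\|\gamma)=\varepsilon$. It is feasible by (6), so $\theta_i(\varepsilon)\ge\kappa(\varepsilon)$.

**(ii)** Here (8) says that $|C^{1/2}m_j|=|m_j|$ for all $j$. Conversely, any vectors $x_j\in\mathbb R^N$ with $|x_j|=|m_j|$ can be written as $x_j=Sm_j$ for a matrix $S$, and $C=S^\top S$ is then feasible.

By (2), $1-\theta_i(0)$ is therefore the least squared length of a sum of vectors with lengths $a_{i1},\dots,a_{iN}$. If the largest length exceeds the sum of the others, the least length is that excess, by the triangle inequality and collinear vectors. Otherwise the vectors can be arranged as a closed planar polygon, and the least length is zero. ∎

## B.3 Proof of Proposition 1

Gaussian conditioning gives
$$X_i-\mathbb E[X_i\mid W_{-i}]=\frac{b_i}{\sqrt{v_i}}Z_i+\Xi_i.$$
By assumption, this residual is a function of $(X_i,V)$. Under any reference measure $\nu_V\otimes q$, it has law $\mathcal N(0,b_i)$. Under $\gamma_C$ with $\vartheta=1-z_i^\top Cz_i\ge0$, it is centered Gaussian with variance $b_i(1-\vartheta b_i/v_i)$. Data processing yields
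$$\ell_{\{i\},V}(\gamma_C)\ge\tfrac12\big[-\vartheta b_i/v_i-\log(1-\vartheta b_i/v_i)\big].$$
Feasibility thus requires $\vartheta b_i/v_i\le\kappa(\varepsilon)$.

For $C=I-\vartheta z_iz_i^\top$ with $\vartheta\in[0,1]$, the residual remains independent of $W_{-i}$, and the inequality is an equality. ∎

## B.4 Proof of Theorem 3

The vector $\Xi$ is centered and independent of $(G,T)$. Lemma 1 and (2) therefore give
$$B_i=-v_i\sum_{j,k\in\mathcal N_i}\Lambda_{ij}\Lambda_{ik}\operatorname{Cov}\big(u_i(T_i),X_jX_k\big).\tag{10}$$

Fix $j,k$. Let $P$ be the joint law of $((X_j,X_k),T)$, and let $P'$ be the product of its two marginals. Put
$$h=\big(u_i(T_i)-\tfrac12\big)(X_jX_k-\Sigma_{jk}).$$
The covariance in (10) equals $\mathbb E_Ph-\mathbb E_{P'}h$. Under both laws, $\mathbb Eh^2\le\frac14\operatorname{Var}(X_jX_k)\le\frac12\Sigma_{jj}\Sigma_{kk}$.

By Cauchy–Schwarz and the standard inequality $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$,
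$$|\mathbb E_Ph-\mathbb E_{P'}h|^2\le2\big(\mathbb E_Ph^2+\mathbb E_{P'}h^2\big)\,\mathrm{KL}(P\|P')\le2\Sigma_{jj}\Sigma_{kk}\,\mathrm{MI}(X_j,X_k;T\mid W_P).$$
Substituting this bound into (10) and squaring gives the result. ∎

## B.5 Proof of Theorem 4

All constants below depend only on $\Delta$ and $\beta$. The assumptions bound $v_i$, $s_i/v_i$ and $\Lambda_{ii}$ above and away from zero.

**Local planes.** The vectors $d_j=\Omega^{1/2}\Lambda\mathbf 1_j$ form the dual basis of the $m_j$: the product $\langle d_j,m_l\rangle$ is $1$ if $j=l$ and $0$ otherwise. Their Gram matrix is
$$\Lambda\Omega\Lambda=\Lambda+\Lambda\operatorname{diag}(s_j/e_j^*)\Lambda.$$
Hence their lengths are bounded, and $d_j\perp d_l$ whenever $j$ and $l$ are at network distance more than $2$.

For each $i$, choose a neighbor $k$ with $|\Lambda_{ik}|\ge1/\beta$. Let $P_i$ be the orthogonal projection onto the plane $\Pi_i=\operatorname{span}\{d_i,d_k\}$. Then $P_im_j=0$ for $j\notin\{i,k\}$.

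Planes of users at distance more than $4$ are orthogonal. Greedily color the users with $\chi=(\Delta+1)^4$ colors so that users of the same color are that far apart.

**Local densities.** Define
$$C_i=I-\frac{\operatorname{sgn}(\Lambda_{ik})}{4|d_i||d_k|}\big(d_id_k^\top+d_kd_i^\top\big).$$
This matrix is the identity on $\Pi_i^\perp$, has eigenvalues in $[\frac12,\frac32]$, and satisfies $m_j^\top(C_i-I)m_j=0$ for every $j$. By (2),
$$1-z_i^\top C_iz_i=\frac{v_i\Lambda_{ii}|\Lambda_{ik}|}{2|d_i||d_k|},$$
which is bounded away from zero.

Apply Lemma 3 inside $\Pi_i$, with the unit vector $P_iz_i/|P_iz_i|$ and the two lines spanned by $P_im_i$ and $P_im_k$. Its parameter $\vartheta$ is the displayed quantity divided by $|P_iz_i|^2\le1$.

Projecting $\gamma^y$ onto $\Pi_i$ gives the planar deviation with parameter $y|P_iz_i|^2\ge y_0$. The functions $g\mapsto\varphi_K(P_ig)$ therefore satisfy (c) for $C_i$ in $\mathbb R^N$, at a rate independent of $N$. By Lemma 4, a constant $K$ suffices. We obtain a density $\varphi_i$ on $\Pi_i$ and a number $\lambda_i$ such that $\|\varphi_i\|_\infty$ and $\lambda_i/c_i'(e_i^*)$ are bounded by constants.

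**The contract.** Draw a color uniformly at random. Given $G$, each user $i$ of that color wins independently with probability $\varphi_i(P_iG)/\|\varphi_i\|_\infty$. A winner receives
$$u_i^{-1}\big(\chi\|\varphi_i\|_\infty\lambda_i\big)\le u_i^{-1}\big(Qc_i'(e_i^*)\big),$$
and everyone else receives zero. The expected utility of pay at effort $e$ is again $\lambda_if_K(e)$, so the contract implements $e^*$.

**Independence.** Condition on the color and the set of winners. The likelihood factors over the mutually orthogonal planes of that color. The components $P_iG$ and the component of $G$ orthogonal to all these planes therefore remain independent, and the latter keeps its prior law.

Each $P_iG$ now has a density, relative to its prior, proportional to $\varphi_i$ or to $\|\varphi_i\|_\infty-\varphi_i$. In both cases, (a) shows that $\langle P_im_j,P_iG\rangle$ keeps its prior law for every $j$. Summing the independent components, $\langle m_j,G\rangle$ keeps its prior law, and so does $X_j$.

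The ledger is a function of the color and the set of winners. It is therefore independent of each $X_j$. ∎
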